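# Minimax rates for group kernels with few runs per level

Claude

*Autonomous unpublished manuscript*

**Abstract.** Group kernels describe a categorical input of a Gaussian process (GP) by a small matrix of covariances between $G$ groups of levels. They are fitted with a few runs per level, in the hope that the number of levels compensates. We determine how far it does. We consider a product kernel whose continuous factor is known, with known groups of $n$ levels, a well-conditioned group matrix, and at most $m$ runs per level, $m$ being fixed. For every continuous factor, the minimax squared error over all sequential designs is of order $1/(1+D)$ for one covariance, and $G/(G+D)$ for the whole matrix in operator norm. The effective sample size $D$ is given by Kolmogorov widths, and we compute it for the usual kernels. For the one-dimensional Matérn 5/2 kernel without noise, the best error on a between-group correlation is of order $n^{-1/12}$, $n^{-1/8}$, $n^{-1/4}$ and $n^{-1/2}$ for $m=1,2,3,4$. No sliced Latin hypercube design improves on $n^{-1/12}$, for any fixed $m$. For the squared exponential kernel, no design achieves a polynomial rate.

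## 1 Introduction

Roustant, Padonou, Deville, Clément, Perrin, Giorla and Wynn (2018) characterized a large family of valid block covariance matrices, called group kernels, for categorical inputs with many levels. They fitted these kernels with only three runs per level, placed in their first example by a sliced Latin hypercube design (SLHD; Qian, 2012). As one explanation of their good results, they suggested that having many levels makes up for having few runs at each. They also warned that their correlation plots ignore estimation error. Group kernels have since performed well in a benchmark with 3 to 15 runs per level (Carpintero Perez et al., 2025).

The available theory covers a GP with a nugget, or a few correlated outputs observed on a given design (see Section 3.5). To our knowledge, it does not say what the best design can achieve when the number of levels grows and the number of runs per level does not.

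We answer this question up to constant factors, for product kernels with a known continuous factor, known groups and a well-conditioned group matrix. The whole experiment gives the same accuracy as $D$ independent Gaussian vectors of size $G$, where $D$ is an explicit quantity that can be far smaller than the number of levels. The lower bounds allow each run to depend on all earlier outputs. A fixed design and a closed-form estimator attain them.

Three consequences stand out.

- For noise-free Matérn kernels, each extra run per level improves the *exponent* of the rate, until the parametric rate is reached. For isotropic Matérn kernels of smoothness $\nu>1$, Latin hypercube slices lose all of this gain.
- Estimating a general group matrix needs much more than $G\ll L$, where $L$ is the number of levels. For the one-dimensional Matérn 5/2 kernel and within-group correlations bounded away from 1, consistency in operator norm requires $G=o(L^{1/3})$ with three runs per level, and $G=o(L^{1/7})$ with an SLHD.
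- Negative within-group correlations, which motivate the centered model of Roustant et al., cannot be detected consistently with a bounded number of runs per level. We prove this for one group and any fixed fraction $s<1$ of the most negative valid correlation.

Section 2 sets up the model and Section 3 states the general results. Section 4 computes $D$ for standard kernels, Section 5 treats space-filling designs, and Section 6 concludes. All proofs are in the Appendix.

## 2 Background and notations

### 2.1 GPs with a group kernel

Let $k$ be a known continuous kernel on $\Delta=[0,1]^d$, with reproducing kernel Hilbert space $\mathcal H$, and write $k_x=k(x,\cdot)$. The categorical input has $L=nG$ levels, split into $G$ known groups of size $n$. Level $u$ lies in group $g(u)$. Let $Z$ be the centered GP with kernel $k(x,x')T_{u,u'}$, where
$$T_{u,u'}=c_{g(u),g(u')}+v_{g(u)}\mathbf 1_{u=u'}.$$
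The unknown parameters are $\mathbf C=(c_{g,g'})$ and $v_1,\dots,v_G$. For given $\kappa>1$ and $\tau\in(0,1]$, they range over
$$\Theta=\{\mathbf I\preceq \mathbf C\preceq\kappa \mathbf I,\quad \tau\le v_g\le\kappa\tau\ \text{ for all } g\}.$$

Equivalently, $Z(x,u)=\mu_{g(u)}(x)+\lambda_u(x)$. The group effects $\mu_g$ have cross-covariances $c_{g,g'}k$. The level effects $\lambda_u$ have kernels $v_{g(u)}k$ and are independent of each other and of the $\mu_g$. One minus the within-group correlation is of order $\tau$.

A run at $(x,u)$ returns $Z(x,u)$ plus an independent $\mathcal N(0,\tau\sigma^2)$ error, with $\sigma\in[0,1]$ known. A deterministic simulator corresponds to $\sigma=0$.

### 2.2 Designs with few runs per level

The *slice* of a level is the unordered list of points at which it is run. We fix a family $\mathcal S$ of admissible slices. Each has at most $m$ points, and $\mathcal S$ contains all single points and all sublists of its members. We use two examples.

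- $\mathcal S_\delta$, for $\delta\in[0,1]$, requires the points of a slice to be at least $\delta$ apart. Thus $\mathcal S_0$ imposes only the limit of $m$ runs.
- $\mathcal S_{\rm LH}$ requires that, in each coordinate, each of the intervals $[0,\frac1m),\dots,[\frac{m-1}m,1]$ contain at most one point of a slice. Every SLHD with $m$ runs per level has its slices in $\mathcal S_{\rm LH}$.

A *sequential design* chooses each pair $(x,u)$, or stops, as a measurable function of earlier outputs and of independent randomization, keeping all slices in $\mathcal S$.

For matrices, $\|\cdot\|$ is the operator norm and $\|\cdot\|_F$ the Frobenius norm. We write $\lesssim$ and $\asymp$ for one-sided and two-sided bounds up to constants. These constants never depend on $n$, $G$ or $\tau$.

## 3 The effective sample size of a group kernel

### 3.1 Contrasts and their widths

One level gives access to linear combinations of at most $m$ values. We normalize these combinations and call them *contrasts*:
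$$\mathcal V=\Big\{\varphi=\sum_i a_ik_{x_i}\ :\ (x_i)\in\mathcal S,\ \ \|\varphi\|_{\mathcal H}^2+\sigma^2|a|^2\le1\Big\}.$$
The Kolmogorov widths of this set are
$$w_j=\inf_{\dim E\le j}\ \sup_{\varphi\in\mathcal V}\operatorname{dist}(\varphi,E),\qquad j=0,1,2,\dots,$$
where $E$ ranges over subspaces of $\mathcal H$. The *effective sample size* is
$$D=\min\Big\{n,\ \min_{j\ge0}\big(j+Mw_j^2\big)\Big\},\qquad M=\frac n\tau. \tag{1}$$

**Proposition 1.** *Let $v_g=\tau$ for all $g$, and $\mathbf C\succeq\mathbf I$. For every sequential design and every symmetric matrix $\mathbf S$, the Fisher information about $\mathbf C$ in the direction $\mathbf S$ is at most $mD\|\mathbf S\|_F^2$.*

For comparison, one draw from $\mathcal N(0,\mathbf C)$ has information at least $\|\mathbf S\|_F^2/(2\kappa^2)$ on $\Theta$.

### 3.2 Minimax rates

**Theorem 1.** *For every continuous kernel $k$ and every family $\mathcal S$, the following hold with constants depending only on $m$ and $\kappa$. The infima are over all sequential designs and all estimators.*

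*(i) For all $g,g'$,*
$$\inf\ \sup_\Theta\ \mathbb E(\hat c_{g,g'}-c_{g,g'})^2\asymp\frac1{1+D}.$$
*The lower bound already holds on a segment of $\Theta$ along which only $c_{g,g'}=c_{g',g}$ varies.*

*(ii) For the whole matrix,*
$$\inf\ \sup_\Theta\ \mathbb E\|\hat{\mathbf C}-\mathbf C\|^2\asymp\frac G{G+D}.$$

*Both upper bounds are attained by the fixed design of Section 3.6.*

Thus $\mathbf C$ can be estimated consistently in operator norm, uniformly on $\Theta$, if and only if $G=o(D)$. Since $D\le n$, this requires $G=o(\sqrt L)$ for every kernel.

**Remark 1.** For $g\ne g'$, all variances are constant along the segment in (i). The lower bound therefore applies to between-group *correlations*, even with known variances, and in that case it is attained.

**Remark 2.** The theorem also holds for the block-averaged matrix $\widetilde{\mathbf T}=\mathbf C+\operatorname{diag}(v_g)/n$ of Roustant et al. Indeed $\|\widetilde{\mathbf T}-\mathbf C\|\le\kappa/n$, and the lower bounds are proved with the $v_g$ known.

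**Remark 3.** The lower bounds persist in any larger model, for instance with general diagonal blocks, unknown length scales or an unknown trend. For unequal groups, the proofs give the lower bounds with $n$ the largest group size, and the upper bounds with $n$ the smallest.

### 3.3 A formula for stationary kernels

Let $k(x,x')=\int e^{i\omega\cdot(x-x')}f(\omega)\,d\omega$, with $f$ positive, even and integrable. Assume that for some $s_0\ge 0$,
$$f(\omega+\eta)\lesssim(1+|\eta|)^{s_0}f(\omega)\qquad\text{for all }\omega,\eta\in\mathbb R^d. \tag{2}$$
Isotropic and tensor-product Matérn kernels satisfy (2). With the convention $1/0=\infty$, define
$$\gamma(\omega)=\min\big\{(1+|\omega|)^{m-1},\ 1/\delta^{m-1},\ 1/\sigma\big\}.$$
In particular $\gamma=1$ when $m=1$.

**Theorem 2.** *Assume (2) and take $\mathcal S=\mathcal S_\delta$.*

*(i) If $\int|\omega|^{2m-2}f(\omega)\,d\omega<\infty$, then*
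$$D\asymp\min\Big\{n,\ \int_{\mathbb R^d}\min\big(1,\ Mf(\omega)\gamma(\omega)^2\big)\,d\omega\Big\},$$
*with constants depending only on $f$, $d$ and $m$.*

*(ii) If $\int|\omega|^{2m-2}f(\omega)\,d\omega=\infty$ and $\delta=\sigma=0$, then $D=n$.*

The factor $\gamma$ has a simple meaning. With $m$ nearby runs, a level measures a derivative of order $m-1$ of its group effect, and this amplifies high frequencies. Spacing the runs, or adding noise, limits the amplification.

### 3.4 Negative within-group correlations

Within-group correlations are positive on $\Theta$. The model of Roustant et al. also allows negative ones, down to $-1/(L-1)$ for a single group of $L$ levels. Here the information stays bounded as $L$ grows.

**Proposition 2.** *Take one group of $L\ge2$ levels, any continuous kernel $k$, and no noise. For $0\le s<1$, let $P_s$ be the law of the data when $\mathbf T$ has diagonal entries $1$ and off-diagonal entries $-s/(L-1)$. For every sequential design with at most $m$ runs per level,*
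$$\operatorname{KL}(P_0\,\|\,P_s)\le\frac{ms^2}{1-s}.$$
*Hence the two error probabilities of any test of $P_0$ against $P_s$ sum to at least $\frac12e^{-ms^2/(1-s)}$, whatever $L$.*

### 3.5 Related works

When $m=G=1$ and $k$ is stationary, the level effects act as a nugget. The rate $n^{-1/4}$ for the variance parameter is then known for exponential kernels (Chen et al., 2000) and for diffusions (Gloter and Jacod, 2001). Tang et al. (2021) obtained the rate $n^{-d/(4\nu+2d)}$ for maximum likelihood with Matérn kernels, on regular grids and under an assumption on eigenvalues. Our exponent for $m=1$ is theirs. In that case we add optimality over all sequential designs, with no eigenvalue assumption.

For two outputs with an exponential kernel, observed at a growing common set of points, Velandia et al. (2017) established the parametric rate. Hvarfner et al. (2026) bounded the Fisher information on a correlation between tasks and studied its dilution when designs do not overlap. Chen, Fan and Wang (2026) bounded the information on cross-covariances for a given design, with spectral factors that depend on that design. Theorem 1 instead optimizes over designs, has matching bounds, and tracks the number of groups. Horiguchi et al. (2023) studied the trade-off between the number of curves and the sampling depth when the goal is to estimate the functions themselves.

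Several of our tools are classical. These are the van Trees inequality (Gill and Levit, 1995), the effective dimension $\operatorname{tr}A(I+A)^{-1}$ (Zhang, 2005), widths (Pinkus, 1985), and selection by maximal volume as in Auerbach's lemma. Lemma 1 below is a weak form of Kergin (1980) interpolation. High-order differences were used to estimate covariance parameters by Istas and Lang (1997), and the value of closely spaced points for that purpose is well known in spatial statistics (Stein, 1999).

### 3.6 A rate-optimal design and estimator

1. Let $j$ be the largest integer in $[1,n/2]$ with $Mw_{j-1}^2\ge2j$. If there is none, set $j=0$ and return $\hat{\mathbf C}=\mathbf I$.
2. Choose $\varphi_1,\dots,\varphi_j\in\mathcal V$ whose Gram matrix $\mathbf K$ has determinant at least half the supremum over all such choices.
3. In each group, form $2j$ disjoint batches of $\lfloor n/(2j)\rfloor$ levels, two for each $\varphi_i$. Run each level of these two batches on the slice of $\varphi_i$, combine its outputs with the coefficients of $\varphi_i$, and average over the batch. This gives two $G\times j$ matrices $\mathbf Y_1,\mathbf Y_2$.
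4. Let $q=\lceil j/2\rceil$. Let the columns of $\mathbf W$ be $q$ leading orthonormal eigenvectors of $\mathbf K$, each divided by the square root of its eigenvalue. With $\mathbf U_b=\mathbf Y_b\mathbf W$, return
$$\hat{\mathbf C}=\frac1{2q}\big(\mathbf U_1\mathbf U_2^\top+\mathbf U_2\mathbf U_1^\top\big).$$

For the operator norm loss, return $\mathbf I$ instead when $q<G$.

## 4 Examples

### Example 1: Matérn kernels

The isotropic Matérn kernel of smoothness $\nu>0$ has $f(\omega)\asymp(1+|\omega|)^{-2\nu-d}$. The tensor-product version has $f(\omega)\asymp\prod_r(1+|\omega_r|)^{-2\nu-1}$.

**Corollary 1.** *Take $\mathcal S=\mathcal S_0$ and $\sigma=0$. For both kernels, $D=n$ when $m\ge\nu+1$. When $m<\nu+1$, we have $D\asymp\min(n,D')$, where*
$$D'=\begin{cases}M^{d/(2\nu+d+2-2m)}&\text{isotropic},\\ M^{1/(2\nu+1)}\log^{d-1}(1+M)&\text{tensor product, } m=1,\\ M^{1/(2\nu+3-2m)}&\text{tensor product, } m\ge2.\end{cases}$$

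For the tensor-product Matérn 5/2 kernel and fixed $\tau$, the optimal error on a covariance is therefore $n^{-1/4}$ with three runs per level and $n^{-1/2}$ with four, in every dimension.

### Example 2: the squared exponential kernel

**Proposition 3.** *Let $k(x,x')=\exp(-|x-x'|^2/2\theta^2)$. For any $\mathcal S$, any $\sigma\in[0,1]$ and $M\ge16$,*
$$D\asymp\min\Big\{n,\ \Big(\frac{\log M}{\log\log M}\Big)^d\Big\},$$
*with constants depending only on $\theta$, $d$ and $m$.*

For fixed $m$ and $\tau$, the optimal error thus decays only as $(\log\log n/\log n)^{d/2}$.

## 5 Application to space-filling designs

Let $D_1$ denote the effective sample size for the same kernel and noise with $m=1$.

**Proposition 4.** *Fix any $m$. Then $D\asymp D_1$ in each of the following cases.*

*(i) The kernel satisfies (2), $\mathcal S=\mathcal S_\delta$, and $\delta,\sigma$ are fixed and not both zero.*

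*(ii) The kernel is isotropic Matérn with $\nu>1$, and $\mathcal S=\mathcal S_{\rm LH}$.*

Part (ii) does not follow from (i), since two points of a Latin hypercube can be arbitrarily close. It bounds the accuracy of every SLHD, including optimized and sequentially built ones.

Table 1 gives the rates for the Matérn 5/2 kernel, which Roustant et al. use in their application, in dimension one, which is the dimension of their examples. If $D\asymp n^a$, the error on one covariance is $n^{-a/2}$, and the condition $G=o(D)$ reads $G=o(L^{a/(1+a)})$.

| Slices | $D$ | Optimal error on $c_{g,g'}$ | $\mathbf C$ estimable in operator norm iff |
|---|---|---|---|
| Latin hypercubes, any fixed $m$ | $n^{1/6}$ | $n^{-1/12}$ | $G=o(L^{1/7})$ |
| Free, $m=1$ | $n^{1/6}$ | $n^{-1/12}$ | $G=o(L^{1/7})$ |
| Free, $m=2$ | $n^{1/4}$ | $n^{-1/8}$ | $G=o(L^{1/5})$ |
| Free, $m=3$ | $n^{1/2}$ | $n^{-1/4}$ | $G=o(L^{1/3})$ |
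| Free, any fixed $m\ge4$ | $n$ | $n^{-1/2}$ | $G=o(L^{1/2})$ |

*Table 1. Orders of magnitude for $\nu=5/2$, $d=1$, $\sigma=0$ and fixed $\tau$.*

## 6 Conclusion

In the model considered here, formula (1) measures how far many levels compensate for few runs per level. The compensation is full for rough kernels with clustered noise-free runs, polynomially weaker for differentiable isotropic Matérn kernels with Latin hypercube slices, and logarithmic for the squared exponential kernel. Until $D$ reaches $n$, the number of levels enters only through $n/\tau$, so strong within-group correlation helps as much as additional levels.

These results concern estimated covariances and correlations. They do not imply poor prediction, for which space-filling designs may be preferable. The sharp constants, the regime of growing $m$, and matching upper bounds for an unknown continuous kernel remain open.

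## Appendix

### Proof of Proposition 1

We condition on the randomization of the design. Put $N=mL$, and let $\mathbf b_1,\dots,\mathbf b_N$ be the standard basis of $\mathbb R^N$.

*Whitening.* Attach to run $t$, made at $(x_t,u_t)$ with output $y_t$, the vector $\psi_t=(k_{x_t},\sigma\mathbf b_t)\in\mathcal H\oplus\mathbb R^N$. Write $g_t=g(u_t)$. For a fixed design,
$$\operatorname{cov}(y_s,y_t)=c_{g_s,g_t}k(x_s,x_t)+\tau\mathbf 1_{u_s=u_t}\langle\psi_s,\psi_t\rangle.$$
Apply Gram–Schmidt to the $\psi_t$ within each level, in the order of the runs. If step $t$ produces the unit vector $\sum_s a_s\psi_s$, set
$$z_t=\tau^{-1/2}\sum_sa_sy_s,\qquad e_t=\tau^{-1/2}\sum_sa_sk_{x_s}\in\tau^{-1/2}\mathcal V.$$
If $\psi_t$ lies in the span of the earlier vectors of its level, then $y_t$ is a known combination of earlier outputs. In that case, and at steps $t\le N$ after the design has stopped, set $e_t=0$ and let $z_t$ be an independent standard normal variable.

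The vector $z\in\mathbb R^N$ carries the same information as the data. Each pair $(e_t,g_t)$ is a function of $z_1,\dots,z_{t-1}$ that does not involve $\mathbf C$.

*Likelihood.* Let $V:\mathbb R^N\to\mathcal H^G$ send $\mathbf b_t$ to $e_t$, placed in component $g_t$. Matrices of size $G$ act on $\mathcal H^G$ in the natural way. For a fixed design, $z$ has covariance $\Sigma=I+V^*\mathbf CV$.

For a sequential design, the law of $z_t$ given the past is the kriging distribution for the realized design. Multiplying these conditional densities gives the log-likelihood
$$\ell=-\tfrac12\log\det\Sigma-\tfrac12z^\top\Sigma^{-1}z+\text{const},$$
where $V$ now depends on $z$. Since $\|V\|^2\le N/\tau$, both $\Sigma$ and $\Sigma^{-1}$ are bounded uniformly in $z$, locally in $\mathbf C\succ0$. We may therefore differentiate under the integral sign. The score has mean zero, and the information in the direction $\mathbf S$ is $-\mathbb E\,\partial_{\mathbf S}^2\ell$.

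With $\zeta=V\Sigma^{-1}z$ and $Q=V\Sigma^{-1}V^*$,
$$2\,\partial_{\mathbf S}\ell=\langle\zeta,\mathbf S\zeta\rangle-\operatorname{tr}(\mathbf SQ),\qquad -\partial^2_{\mathbf S}\ell=\langle\mathbf S\zeta,Q\mathbf S\zeta\rangle-\tfrac12\|Q^{1/2}\mathbf SQ^{1/2}\|_F^2.$$
Let $A=VV^*$. Since $\mathbf C\succeq\mathbf I$, we have $Q\preceq A(I+A)^{-1}\preceq I$. Hence
$$-\mathbb E\,\partial_{\mathbf S}^2\ell\ \le\ \mathbb E\langle\zeta,\mathbf S^2\zeta\rangle\ =\ \mathbb E\operatorname{tr}(\mathbf S^2Q)\ \le\ \mathbb E\operatorname{tr}\big(\mathbf S^2A(I+A)^{-1}\big). \tag{3}$$
The equality holds because the score in the direction $\mathbf S^2$ has mean zero. This is the step that handles adaptivity: the right side of (3) depends on the outputs only through the design.

*A bound for every design.* The operator $A$ is block diagonal, with blocks $A_g=\sum_{t:g_t=g}e_t\otimes e_t$. Each sum has at most $mn$ nonzero terms, so $B_g=A_g(I+A_g)^{-1}$ has trace at most $mn$.

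Let $E\subset\mathcal H$ have dimension at most $j$. Using $B_g\preceq I$ on $E$ and $B_g\preceq A_g$ on $E^\perp$,
$$\operatorname{tr}B_g\le j+\sum_{t:g_t=g}\operatorname{dist}(e_t,E)^2\le j+mM\sup_{\varphi\in\mathcal V}\operatorname{dist}(\varphi,E)^2.$$
Thus $\operatorname{tr}B_g\le mD$. The right side of (3) equals $\sum_g(\mathbf S^2)_{g,g}\,\mathbb E\operatorname{tr}B_g$, which is at most $mD\|\mathbf S\|_F^2$. ∎

### Proof of Theorem 1

**Lower bounds.** We use the van Trees inequality (Gill and Levit, 1995). For a regular model with parameter $\vartheta\in\mathbb R^p$ and information matrix $\mathcal I(\vartheta)$, and a compactly supported $C^1$ prior density $\pi$, every estimator satisfies
$$\mathbb E|\hat\vartheta-\vartheta|^2\ge\frac{p^2}{\mathbb E\operatorname{tr}\mathcal I(\vartheta)+J},\qquad J=\mathbb E|\nabla\log\pi(\vartheta)|^2.$$

Set $v_g=\tau$, $r=(\kappa-1)/2$ and $\mathbf C=(1+r)\mathbf I+r\mathbf H$, where $\mathbf H$ is symmetric and $\|\mathbf H\|<1$. Symmetric matrices carry the Frobenius inner product, and $p=G(G+1)/2$. Take
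$$\pi(\mathbf H)\propto\det(\mathbf I-\mathbf H^2)^b,\qquad b=2(G+1).$$
Extended by zero, this density is $C^2$, because $b\ge4$. With $\mathbf R=\mathbf H(\mathbf I-\mathbf H^2)^{-1}$, we have $\nabla\log\pi=-2b\mathbf R$. So $J=4b^2\,\mathbb E\operatorname{tr}\mathbf R^2$, which is finite.

The Laplacian of $\pi$ integrates to zero, so $J$ is also the expectation of minus the Laplacian of $\log\pi$. For $\mathbf B_\pm=(\mathbf I\pm\mathbf H)^{-1}$, minus the Laplacian of $\log\det(\mathbf I\pm\mathbf H)$ equals
$$\tfrac12\big[(\operatorname{tr}\mathbf B_\pm)^2+\operatorname{tr}\mathbf B_\pm^2\big]\le\tfrac{G+1}2\operatorname{tr}\mathbf B_\pm^2.$$
For $|h|<1$, we have $(1+h)^{-2}+(1-h)^{-2}\le2+6h^2/(1-h^2)^2$. Applying this to the eigenvalues of $\mathbf H$ gives
$$4b^2\,\mathbb E\operatorname{tr}\mathbf R^2\le b(G+1)\big(G+3\,\mathbb E\operatorname{tr}\mathbf R^2\big).$$
Hence $\mathbb E\operatorname{tr}\mathbf R^2\le G/5$ and $J\le7(G+1)p$.

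Proposition 1 gives $\operatorname{tr}\mathcal I(\mathbf H)\le pr^2mD$. Therefore
$$\sup_\Theta\mathbb E\|\hat{\mathbf C}-\mathbf C\|_F^2\ge\frac{r^2p}{r^2mD+7(G+1)}.$$
Since $\|\cdot\|^2\ge\|\cdot\|_F^2/G$, the lower bound in (ii) follows.

For (i), take $\mathbf H=h\mathbf S$, where $\mathbf S$ has ones at $(g,g')$ and $(g',g)$ and zeros elsewhere. Give $h$ the above prior for matrices of size one, for which $J\le14$. As $\|\mathbf S\|_F^2\le2$, the risk is at least $r^2/(2r^2mD+14)$.

**Upper bounds.** We use the notation of Section 3.6. By maximality of $j$, either $n<2j+2$ or $Mw_j^2<2j+2$. In both cases $D\le3j+2$. If $j=0$, then $D\le2$ and the estimator $\mathbf I$, whose error is at most $\kappa$, suffices. So let $j\ge1$, in which case $D\le8q$.

Since $w_{j-1}>0$, the supremum in step 2 is positive. Let $E_i$ be the span of the chosen contrasts other than $\varphi_i$. As a function of $\varphi_i$, the Gram determinant is proportional to $\operatorname{dist}(\varphi_i,E_i)^2$. The choice in step 2 therefore gives
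$$\frac1{(\mathbf K^{-1})_{i,i}}=\operatorname{dist}(\varphi_i,E_i)^2\ge\tfrac12w_{j-1}^2\ge\frac jM.$$
Thus $\operatorname{tr}\mathbf K^{-1}\le M$, and at least $q$ eigenvalues of $\mathbf K$ are at least $j/(2M)$. Consequently $\|\mathbf W\|^2\le2M/j$.

Write $\mathbf Y_b=\mathbf F+\mathbf N_b$, where $\mathbf F$ comes from the group effects. Then $\operatorname{cov}(F_{g,i},F_{g',i'})=c_{g,g'}K_{i,i'}$. Since $\mathbf W^\top\mathbf K\mathbf W=\mathbf I$, the columns of $\mathbf{FW}$ are independent $\mathcal N(0,\mathbf C)$ vectors.

The entries of $\mathbf N_1$ and $\mathbf N_2$ use disjoint batches, so they are independent of each other and of $\mathbf F$. One level contributes an error of variance $v_g\|\varphi_i\|^2+\tau\sigma^2|a|^2\le\kappa\tau$, and a batch has at least $n/(4j)$ levels. Each entry thus has variance at most $4\kappa j/M$. It follows that $\hat{\mathbf C}$ is unbiased, and that the Gaussian array $(\mathbf U_1,\mathbf U_2)$ has covariance at most $(2\kappa+8\kappa)I$.

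For a unit vector $o\in\mathbb R^G$, the variable $o^\top\hat{\mathbf C}o$ is then a weighted sum of $2q$ independent $\chi^2_1$ variables, with weights bounded by $5\kappa/q$ in absolute value. By Bernstein's inequality,
$$\mathbb P\big(|o^\top(\hat{\mathbf C}-\mathbf C)o|>t\big)\le2\exp\big(-c_\kappa\, q\min(t,t^2)\big).$$
The unit sphere has a $1/4$-net with at most $9^G$ points. The norm of a symmetric matrix is at most twice the largest absolute value of its quadratic form on this net. A union bound and integration in $t$ give
$$\mathbb E\|\hat{\mathbf C}-\mathbf C\|^2\lesssim G/q+(G/q)^2.$$
This proves (ii) when $q\ge G$. When $q<G$, we have $D<8G$ and the estimator $\mathbf I$ suffices. The same bound for principal submatrices of size at most two proves (i). ∎

### Two lemmas on contrasts

**Lemma 1.** *Let $\psi$ be smooth on $\Delta$ and let $x_1,\dots,x_m\in\Delta$. Some polynomial of degree less than $m$ agrees with $\psi$ at these points and has coefficients $\lesssim\|\psi\|_{C^{m-1}(\Delta)}$. The constant depends only on $m$ and $d$.*

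*Proof.* The case $m=1$ is clear. Otherwise write
$$\psi(x)=\psi(x_1)+\sum_{r=1}^d(x-x_1)_r\,\psi_r(x),\qquad\psi_r(x)=\int_0^1\partial_r\psi\big(x_1+t(x-x_1)\big)\,dt.$$
We have $\|\psi_r\|_{C^{m-2}}\le\|\psi\|_{C^{m-1}}$. By induction, replace each $\psi_r$ by its interpolant at $x_2,\dots,x_m$. ∎

For a stationary kernel and $\varphi=\sum a_ik_{x_i}$, put $p(\omega)=\sum a_ie^{i\omega\cdot x_i}$, so that $\|\varphi\|^2=\int|p|^2f$. Fix a smooth function $\chi$, equal to $1$ on $\Delta$ and compactly supported in $(-\frac12,\frac32)^d$. A hat denotes the Fourier transform.

**Lemma 2.** *Assume (2), and let $\varphi=\sum a_ik_{x_i}$ involve at most $m$ points, with $\|\varphi\|\le1$. Then:*

*(a) $|\sum_i a_ix_i^\alpha|\lesssim1$ for all multi-indices with $|\alpha|<m$;*

*(b) $|p(\omega)|\lesssim(1+|\omega|)^{m-1}$;*

*(c) if the points are distinct, $|a_i|\lesssim\prod_{l\ne i}|x_i-x_l|^{-1}$.*

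*Proof.* By Fourier inversion, $\sum a_ix_i^\alpha=(2\pi)^{-d}\int\widehat{\chi x^\alpha}\,p$. By (2), $1/f$ grows at most polynomially, so Cauchy–Schwarz gives (a). Part (b) follows from (a) and Lemma 1 with $\psi(x)=e^{i\omega\cdot x}$. For (c), apply (a) to the polynomial
$$\prod_{l\ne i}\frac{\langle x-x_l,\ x_i-x_l\rangle}{|x_i-x_l|^2}, \tag{4}$$
which equals $1$ at $x_i$ and vanishes at the other points. ∎

### Proof of Theorem 2

**Part (i), step 1: discretizing frequencies.** Let $\Lambda=\pi\mathbb Z^d$. Expand $\chi(x)e^{i\omega\cdot x}$ in a Fourier series of period 2, and $\chi(x)e^{i\xi\cdot x}$ in a Fourier integral. For any finite combination of points of $\Delta$, this gives
$$p(\omega)=2^{-d}\sum_{\xi\in\Lambda}\hat\chi(\xi-\omega)p(\xi),\qquad p(\xi)=(2\pi)^{-d}\int\hat\chi(\omega-\xi)p(\omega)\,d\omega.$$
By Cauchy–Schwarz and (2), the first identity implies
$$|p(\omega)|^2f(\omega)\lesssim\sum_\xi|\hat\chi(\xi-\omega)|(1+|\xi-\omega|)^{s_0}|p(\xi)|^2f(\xi).$$
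The second implies the analogous bound with the sum and the integral exchanged. Since $\hat\chi$ decays rapidly,
$$\|\varphi\|^2\asymp\sum_{\xi\in\Lambda}|p(\xi)|^2f(\xi).$$
We may thus identify $\varphi$ with the sequence $(p(\xi)\sqrt{f(\xi)})$ in $\ell^2(\Lambda;\mathbb C)$, viewed as a real Hilbert space. Widths change only by constant factors, because an approximating subspace can be projected onto the image of $\mathcal H$.

Let $t_j$ be the sum of the numbers $f(\xi)\gamma(\xi)^2$, $\xi\in\Lambda$, after removing the $j$ largest. It is finite by assumption. We have
$$\min_j(j+Mt_j)=\sum_{\xi\in\Lambda}\min\big(1,Mf(\xi)\gamma(\xi)^2\big)\asymp\int\min(1,Mf\gamma^2),$$
since $f$ and $\gamma$ vary by bounded factors on each lattice cell. It therefore suffices to prove
$$w_{2j}^2\lesssim t_j\qquad\text{and}\qquad w_j^2\gtrsim t_{4^dj}. \tag{5}$$

**Step 2: the upper bound in (5).** For $\varphi\in\mathcal V$, Lemma 2(b), Lemma 2(c) and the constraint $\sigma|a|\le1$ give $|p(\omega)|\lesssim\gamma(\omega)$. Keep the $j$ frequencies with the largest values of $f\gamma^2$. They span a space of real dimension $2j$, and the squared error is $\lesssim t_j$.

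**Step 3: the lower bound in (5).** We first construct a random $\varphi\in\mathcal V$, with points in $[0,\frac12]^d$, such that
$$\mathbb E|p(\omega)|^2\gtrsim\gamma(\omega)^2\quad\text{for all }\omega. \tag{6}$$
If $m=1$, a normalized single point works. Otherwise let $h=\max(\delta,\sigma^{1/(m-1)})$, so that $\gamma(\omega)=\min(1+|\omega|,1/h)^{m-1}$. If $h>1/(4m)$, then $\gamma$ is bounded and a single point works again.

For $0<h\le1/(4m)$, take $s$ uniform on $[h,2h]$ and use the finite difference along axis $r$:
$$p(\omega)=c_0\Big(\frac{e^{is\omega_r}-1}s\Big)^{m-1}. \tag{7}$$
Its $m$ points lie in $[0,\frac12]^d$ and are at least $\delta$ apart. Its squared norm is at most $c_0^2\int|\omega|^{2m-2}f$, and $\sigma|a|\le2^{m-1}c_0$. So it belongs to $\mathcal V$ for a small constant $c_0$.

Since $\int_1^2|e^{it\eta}-1|^2dt\gtrsim\min(\eta^2,1)$, Jensen's inequality gives $\mathbb E|p(\omega)|^2\gtrsim\min(|\omega_r|,1/h)^{2m-2}$. Choosing uniformly among the $d$ axes and the single point yields (6). The constants do not depend on $h$. The remaining case $h=0$ of the theorem follows by letting $\delta\downarrow0$ with $\sigma=0$, using $\mathcal S_\delta\subset\mathcal S_0$ and monotone convergence.

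Now let $E$, of dimension at most $j$, approximate $\mathcal V$ within $\varepsilon$. Translation by $y$ acts on $\ell^2(\Lambda;\mathbb C)$ as the unitary multiplier $e^{i\xi\cdot y}$. Translates of our contrast by $y\in[0,\frac12]^d$ remain in $\mathcal V$. Hence the complex span $E'$ of $4^d$ translates of $E$ approximates within $\varepsilon$ its translates by all $y\in[0,2)^d$.

Take $y$ uniform on $[0,2)^d$, independent of the contrast. Distinct coordinates of the translated vector are then orthogonal in mean square. If $P$ is the orthogonal projection onto $E'$, we obtain
$$\varepsilon^2\ge\sum_\xi(1-P_{\xi,\xi})\,f(\xi)\,\mathbb E|p(\xi)|^2\gtrsim t_{4^dj}.$$
The last step uses (6), $0\le P_{\xi,\xi}\le1$ and $\sum_\xi P_{\xi,\xi}\le4^dj$. This proves (5).

**Part (ii).** For some $r$, we have $\int|\omega_r|^{2m-2}f=\infty$. As $s\to0$, the functions (7) with $c_0=1$ stay bounded on compact sets, while their norms in $L^2(f)$ tend to infinity by Fatou's lemma. After normalization they are unit vectors of $\mathcal V$ that converge weakly to zero. Their distance to any finite-dimensional subspace tends to 1. Hence $w_j=1$ for all $j$, and $D=\min(n,M)=n$. ∎

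### Proof of Proposition 2

Put $c=-s/(L-1)$. Apply Gram–Schmidt within levels as in the proof of Proposition 1, with $\tau=1$ and $\sigma=0$. This time, replace each redundant or unused run by an independent standard normal variable attached to a new unit vector $e_t$, orthogonal to all the others in a larger Hilbert space. Every level then has exactly $m$ orthonormal vectors.

The Gram matrix $\mathbf K$ of the $N=mL$ vectors has unit diagonal. Its eigenvalues lie in $[0,L]$, since $\sum_te_t\otimes e_t$ is a sum of $L$ projections. The likelihood under $P_s$ is Gaussian in form, with $\Sigma=(1-c)\mathbf I+c\mathbf K$. Hadamard's inequality gives $\det\Sigma\le1$, and convexity of $a\mapsto(1-c+ca)^{-1}$ on $[0,L]$ gives
$$\Sigma^{-1}\preceq\frac{\mathbf I-\mathbf K/L}{1-c}+\frac{\mathbf K/L}{1-s}.$$
Under $P_0$, the $z_t$ are independent standard normal variables and $e_t$ depends only on the past. Thus $\mathbb E\,z^\top\mathbf Kz=\mathbb E\|\sum z_te_t\|^2=N$. It follows that
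$$2\operatorname{KL}(P_0\|P_s)\le\frac{m(L-1)}{1-c}+\frac m{1-s}-mL=\frac{ms(s-c)}{(1-s)(1-c)}\le\frac{2ms^2}{1-s}.$$
The bound on tests is the Bretagnolle–Huber inequality, by which the two errors sum to at least $\frac12e^{-\operatorname{KL}}$ (Tsybakov, 2009, Lemma 2.6). ∎

### Proof of Corollary 1

For both kernels, $\int|\omega|^{2m-2}f$ is finite exactly when $m<\nu+1$. It remains to evaluate the integral in Theorem 2(i). In the isotropic case, use polar coordinates.

In the tensor-product case, put $a=2\nu+1$ and $b=a-2m+2>1$. For $m=1$, use that the set $\{\prod_r(1+|\omega_r|)\le t\}$ has volume $\asymp t\log^{d-1}t$ for $t\ge2$. For $m\ge2$,
$$f\gamma^2\asymp\sum_r(1+|\omega_r|)^{-b}\prod_{r'\ne r}(1+|\omega_{r'}|)^{-a}.$$
Treat each term separately. Integration in $\omega_r$ gives at most a constant times $M^{1/b}\prod_{r'\ne r}(1+|\omega_{r'}|)^{-a/b}$, which is integrable because $a>b$. Restricting all coordinates but one to $[-1,1]$ gives the matching lower bound $M^{1/b}$. ∎

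### Proof of Proposition 3

Below, $b$ denotes a constant that may change between occurrences. For $\varphi=\sum a_ik_{x_i}$, put $s_\alpha=\sum_ia_ie^{-|x_i|^2/2\theta^2}x_i^\alpha$. Expanding $e^{x\cdot x'/\theta^2}$ gives
$$\|\varphi\|^2=\sum_\alpha\frac{s_\alpha^2}{\theta^{2|\alpha|}\alpha!}. \tag{8}$$
If $\varphi\in\mathcal V$, the $s_\alpha$ with $|\alpha|<m$ are bounded. Lemma 1 with $\psi(x)=x^\alpha$ then gives $|s_\alpha|\lesssim(1+|\alpha|)^{m-1}$ for every $\alpha$. Keeping the $q^d$ coordinates with $\max_r\alpha_r<q$ shows that $w_{q^d}^2\le b^q/q!$. Taking $q$ to be a large multiple of $\log M/\log\log M$, rounded up, proves the upper bound.

For the lower bound, let $q\ge2$ and let the $x_i$ form the grid $\{1/q,\dots,1\}^d$. Its Lagrange polynomials have degree less than $q$ in each variable and coefficients at most $(2q)^{dq}$. Together with (8), this gives $|a|\le q^{bq}\|\sum a_ik_{x_i}\|$. So the Gram matrix of the grid has smallest eigenvalue at least $q^{-bq}$.

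For any $E$ of dimension less than $q^d$, the sum $\sum_i\operatorname{dist}(k_{x_i},E)^2$ is at least this eigenvalue. Since $k_x/\sqrt2\in\mathcal V$, we get $w^2_{q^d-1}\ge q^{-bq}$. Hence
$$\min_j(j+Mw_j^2)\ge\min(q^d,\ Mq^{-bq}).$$
For large $M$, take $q$ to be a small multiple of $\log M/\log\log M$, rounded down. For bounded $M$, use $D\ge1/2$. ∎

### Proof of Proposition 4

Single points are admissible, so $D\ge D_1$.

**Part (i).** By Lemma 2(c) or the constraint $\sigma|a|\le1$, all contrasts have bounded coefficients. Their widths are thus at most a constant times those for $m=1$, which gives $D\lesssim D_1$.

**Part (ii).** Theorem 2 gives $D_1\asymp\min(n,M^{d/(2\nu+d)})$. So it suffices to prove $w_j\lesssim j^{-\nu/d}$ for $j\ge1$.

*Structure of a slice.* Call two points $x,x'$ of a slice a *close pair* if $\rho=|x-x'|<1/(2m)$. An interval shorter than $1/m$ meets at most two of the $m$ cells, so each point belongs to at most one close pair. In every coordinate, a multiple of $1/m$ lies between the two points of a close pair. Both points are therefore within distance $\rho$ of a common vertex of the grid $\{0,\frac1m,\dots,1\}^d$.

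Let $\varphi\in\mathcal V$. By Lemma 2(c), a point in no close pair has a bounded coefficient. A close pair contributes
$$ak_x+a'k_{x'}=(a+a')k_x+a'\rho\,\frac{k_{x'}-k_x}\rho,$$
and $|a'\rho|\lesssim1$ by Lemma 2(c). Take the polynomial (4) for $x$ and omit the factor for $x'$. The resulting polynomial has bounded coefficients, equals $1$ at $x$ and $1+O(\rho)$ at $x'$, and vanishes at the other points. Lemma 2(a) then gives $|a+a'|\lesssim1$.

It is thus enough to approximate the functions $k_x$ and the difference quotients of close pairs.

*Local approximation.* We work in $L^2(f)$, where $k_x$ corresponds to $e^{i\omega\cdot x}$. Consider a ball with center $x_0$ and radius $h\le1$, and fix an integer $q>\nu$. For $x$ in the ball, $e^{i\omega\cdot x}$ differs by at most $\min(1,(h|\omega|)^q)$ from
$$\mathbf 1_{|\omega|\le1/h}\ e^{i\omega\cdot x_0}\sum_{l<q}\frac{(i\omega\cdot(x-x_0))^l}{l!}.$$
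This error has norm $\lesssim h^\nu$. After multiplication by $|\omega|$ it has norm $\lesssim h^{\nu-1}$, because $\nu>1$.

A difference quotient is an average of directional derivatives along a segment. Hence the ball has a *local space*, of bounded dimension, that approximates its functions $k_x$ within $O(h^\nu)$ and its difference quotients within $O(h^{\nu-1})$.

*A graded covering.* Fix $h\le1$ and put $\rho_0=h^{\nu/(\nu-1)}$. Let $E$ be the sum of the local spaces of the following balls.

1. A covering of $\Delta$ by $O(h^{-d})$ balls of radius $h$.
2. For each vertex $o$ and each $l\ge0$ with $2^{-l}\ge\rho_0$, a covering of $B(o,2^{-l})$ by balls of radius $h_l=h2^{-l/\nu}$. Since $h_l\le2^{-l}$, this takes $O(h^{-d}2^{-ld(1-1/\nu)})$ balls.
3. The ball $B(o,\rho_0)$ for each vertex $o$.

As $\nu>1$, the counts in item 2 are summable over $l$, so $\dim E\lesssim h^{-d}$.

Item 1 approximates every $k_x$ within $O(h^\nu)$. For a close pair with $\rho>\rho_0$, choose $l$ with $2^{-l-1}<\rho\le2^{-l}$. Item 2 approximates its quotient within $O(h_l^\nu/\rho)=O(h^\nu)$. For $\rho\le\rho_0$, item 3 gives the error $O(\rho_0^{\nu-1})=O(h^\nu)$. Therefore $w_j\lesssim j^{-\nu/d}$. ∎
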